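# The empirical extremogram over all lags: Gaussian approximation and a sharp threshold for Brown–Resnick processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical extremogram of a regularly varying space-time process is known to be asymptotically normal at finitely many fixed lags. We prove a Gaussian approximation that holds simultaneously over arbitrary sets of lags and for observation sets of any shape. Each lag has its own scale, so the result remains informative where the extremogram vanishes. For fixed lags, the hypotheses follow from those of Buhl and Klüppelberg. We also estimate the covariance matrix, which yields simultaneous confidence bands and optimal least squares weights. For Brown–Resnick processes whose dependence function grows with exponent $\alpha$ in $w$ increasing dimensions, we determine how high the threshold may be. With $N$ observations and exceedance probability $p=o(1/\log N)$, the maximal deviation obeys the Gumbel law of Gaussian maxima if $Np^2\gg(\log N)^\gamma$, and does not if $1\lesssim Np^2\ll(\log N)^\gamma$. Here $\gamma=\max\{3,2w/\alpha-1\}$.

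## 1 Introduction

Regularly varying processes, and max-stable processes in particular, are standard models for extremes that are dependent in space and time. Their dependence is often summarised by the extremogram of Davis and Mikosch (2009).

Central limit theorems (CLTs) for the empirical extremogram were proved for time series by Davis and Mikosch (2009) and Drees (2015), and for random fields by Cho et al. (2016) and Buhl and Klüppelberg (2018). Our starting point is Theorem 1 of Buhl and Klüppelberg (2019), cited below as [BK], which covers observation areas $\mathcal F\times\{1,\dots,n\}^w$ with $\mathcal F$ fixed. Later work has changed the dependence assumptions. Oesting and Rapp (2023) replace mixing by summability for max-stable time series, and Scheffel et al. (2026) treat linear series with long memory. In all of these results the lags are fixed.

In applications one inspects the whole estimated function, and this raises a difficulty particular to extremes. With $N$ observations and exceedance probability $p$, a fixed lag with positive extremogram has of order $Np$ joint exceedances. A distant lag has only about $Np^2$. Distant lags therefore disappear on the scale of the known CLTs. On their own scale they count rare coincidences between unrelated clusters, and need not be Gaussian.

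The closest results with many coordinates concern other statistics. Xiao and Wu (2011) prove a Gumbel law for sample autocovariances up to lag $n^\eta$ with $\eta<1$. Bücher et al. (2026) treat empirical tail dependence functions of high-dimensional vectors. General CLTs over rectangles for dependent data are given by Fang and Koike (2021) and Chang et al. (2024). In our problem, however, the vector of all lagged products at one site can depend on the entire sample, so these vectors are not weakly dependent. In the frequency domain, Mikosch and Zhao (2015) combine all lags of the extremogram with decaying weights.

We extend [BK] in the following ways.

– The fixed lag set is replaced by an arbitrary one, and the product observation area by an arbitrary finite set (Theorem 1). Theorem 1 of [BK] follows under its original assumptions (Corollary 1).

– Each lag may be normalised by its own expected number of joint exceedances. For a class of max-stable processes this makes every coordinate nondegenerate (Theorem 2).

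– The covariance matrix is estimated uniformly over all pairs of lags. Least squares estimation extends to growing lag sets and to estimated optimal weights (Theorem 3).

– For Brown–Resnick processes, the approximation over all lags holds for precisely the polynomial thresholds that [BK] admit for fixed lags (Corollary 2). For the maximal deviation we find the exact logarithmic boundary, which has a phase transition at $\alpha=w/2$ (Theorem 5).

The proof of Theorem 1 uses the smooth maximum and Gaussian interpolation as in Chernozhukov et al. (2013), together with Stein's local method as in Bolthausen (1982) and Röllin (2013). Theorem 5 rests on a compound Poisson approximation with small relative error in the tails, followed by Cramér's change of measure. Its two exponents correspond to the classical ranges of normal convergence for sums with stretched exponential tails; see Saulis and Statulevičius (1991).

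Section 2 fixes the setting. Section 3 contains the Gaussian approximation, Section 4 treats least squares, and Section 5 treats Brown–Resnick processes. The longer proofs are in the Appendix.

## 2 The model and the observation scheme

Let $\{X(s):s\in\mathbb R^d\}$ be strictly stationary and regularly varying. Thus there are $a_n\to\infty$ with $\mathbb P(|X(0)|>a_n)\sim n^{-d}$ such that, for each finite set $\mathcal I$, the measures $n^d\,\mathbb P(X_{\mathcal I}/a_n\in\cdot)$ converge vaguely to a non-null Radon measure $\mu_{\mathcal I}$. Write $\mu=\mu_{\{0\}}$. Fix $\mu$-continuous Borel sets $A,B$, with $A$ bounded away from zero and $\mu(A)>0$. The extremogram is
$$\rho_{AB}(h)=\lim_{n\to\infty}\mathbb P\big(X(h)/a_n\in B\mid X(0)/a_n\in A\big).$$

**Assumption 1.** Let $d=q+w$ with $q\ge0$ and $w\ge1$. Fix a finite set $\mathcal F\subset\mathbb Z^q$ and put $\mathbb S=\mathcal F\times\mathbb Z^w$.

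1. The process is observed on a finite set $\mathcal D_n\subset\mathbb S$ with $N=|\mathcal D_n|\to\infty$.
2. $\mathcal H_n$ is a nonempty set of lags $h$ for which $\mathcal D_n(h)=\{s\in\mathcal D_n:s+h\in\mathcal D_n\}$ is nonempty.

Put $N_h=|\mathcal D_n(h)|$, $H=|\mathcal H_n|$ and $\ell=\log(3H)$. For $v=(v_{\mathcal F},v_{\mathcal I})$, the symbol $\|v\|$ denotes a fixed norm of $v_{\mathcal I}\in\mathbb R^w$. Distances and diameters refer to it. The usual vector norms are written $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$. The positive constants $c,C$ may change from line to line, and do not depend on $n$ or on the lags.

**Definition 1.** For $m=m_n\to\infty$, let $I_s=\mathbf 1\{X(s)/a_m\in A\}$, $J_s=\mathbf 1\{X(s)/a_m\in B\}$, $p=\mathbb EI_0$, and
$$S(h)=\sum_{s\in\mathcal D_n(h)}I_sJ_{s+h},\qquad T=\sum_{s\in\mathcal D_n}I_s .$$
The empirical and the pre-asymptotic extremogram are, with $0/0=0$,
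$$\hat\rho(h)=\frac{S(h)/N_h}{T/N},\qquad \rho_m(h)=\frac{\mathbb E[I_0J_h]}p .$$

Set
$$M_h=\mathbb ES(h),\qquad \kappa_h=\frac{M_h}{Np}\in[0,1],\qquad L(h)=S(h)-\kappa_hT,\qquad \sigma_h^2=\operatorname{Var}L(h).$$
On $\{T>0\}$ we have the identity
$$N_hp\,\big(\hat\rho(h)-\rho_m(h)\big)=\frac{Np}{T}\,L(h).\tag{2.1}$$
Moreover $L(h)=\sum_{s\in\mathcal D_n}\zeta_{h,s}$, where
$$\zeta_{h,s}=\mathbf 1_{\mathcal D_n(h)}(s)\,(I_sJ_{s+h}-M_h/N_h)-\kappa_h(I_s-p).\tag{2.2}$$
This is the centred version of $I_s(\mathbf 1_{\mathcal D_n(h)}(s)J_{s+h}-\kappa_h)$. Hence
$$|\zeta_{h,s}|\le\min\{1,I_s+p\},\qquad \sum_s\mathbb E\zeta_{h,s}^2\le(1-\kappa_h)M_h.\tag{2.3}$$

## 3 Limit theory over arbitrary sets of lags

Choose scales $\tau_h>0$ with $M_h\le\tau_h^2\le N_hp$, and let $\tau=\min_h\tau_h$. Define
$$U_n(h)=\frac{N_hp}{\tau_h}\big(\hat\rho(h)-\rho_m(h)\big),\qquad \Pi_n(h,h')=\frac{\operatorname{Cov}(L(h),L(h'))}{\tau_h\tau_{h'}},\qquad G_n\sim\mathcal N(0,\Pi_n).$$
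The choice $\tau_h^2=N_hp$ is the normalisation of [BK], up to constants. The choice $\tau_h^2=M_h$ gives $U_n(h)=\sqrt{M_h}\,(\hat\rho(h)/\rho_m(h)-1)$, and so measures the relative error.

Let $U_n^\circ$ and $G_n^\circ$ be defined with $\sigma_h$ in place of $\tau_h$. We are interested in the property
$$\sup_{\mathcal R}\big|\mathbb P(U_n^\circ\in\mathcal R)-\mathbb P(G_n^\circ\in\mathcal R)\big|\to0,\tag{GA}$$
where $\mathcal R$ runs over all rectangles in $\mathbb R^{\mathcal H_n}$.

### 3.1 Regularly varying processes

The variable $\zeta_{h,s}$ depends on the *cell* $\{s,s+h\}\cap\mathcal D_n$. Given $r\ge1$, write $(h,s)\sim(h',s')$ if the two cells are at distance at most $r$. Put
$$\Gamma=\max\Big\{1,\ \frac{\operatorname{Var}T}{Np},\ \max_{h,h'}\sum_{s,s':(h,s)\sim(h',s')}\frac{\mathbb E|\zeta_{h,s}\zeta_{h',s'}|}{\tau_h\tau_{h'}}\Big\}.$$
Let $\hat\zeta_{h,s}$ be (2.2) with $M_h,\kappa_h,p$ replaced by $S(h),S(h)/T,T/N$. Define
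$$\hat\Pi_n(h,h')=\sum_{s,s':(h,s)\sim(h',s')}\frac{\hat\zeta_{h,s}\hat\zeta_{h',s'}}{\tau_h\tau_{h'}},\qquad \widehat{\mathrm{se}}(h)=\frac{N\tau_h}{N_hT}\,|\hat\Pi_n(h,h)|^{1/2}.$$
The standard error $\widehat{\mathrm{se}}(h)$ involves no unknown quantity, since $\tau_h$ cancels. The mixing coefficients $\alpha_{k_1,k_2}$ are defined in Appendix A.1.

**Theorem 1.** Let Assumption 1 hold. Suppose that there are $r=r_n\ge1$ and integers $1\le k=k_n\le\ell$ such that, with sums over $i\in\mathbb Z^w$,

- (C1) $\ H^{1/k}\ell^{7/2}\,\Gamma r^w/\tau\to0$;
- (C2) $\ \ell^2N\tau^{-2}\sum_{\|i\|>r}\alpha_{1,1}(\|i\|)\to0$;
- (C3) $\ \ell^2Nr^w\tau^{-2}(H^2\bar\alpha/N)^{1/(2k)}\to0$, where $\bar\alpha=\sum_i\alpha_{2,4k-2}(\|i\|\vee r)$;
- (C4) $\ \ell^{1/2}HN\tau^{-1}\alpha_{1,\infty}(r)\to0$.

Then the following hold.

(a) Let $\varepsilon>0$. Uniformly over vectors $y$ and matrices $R$ with at most $2H$ rows, each of $|\cdot|_1$-norm at most one,
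$$\mathbb P(RG_n\le y-\varepsilon\ell^{-1/2})-o(1)\le\mathbb P(RU_n\le y)\le\mathbb P(RG_n\le y+\varepsilon\ell^{-1/2})+o(1).$$
Shifts and inequalities are componentwise.

(b) $\max_{h,h'}|\hat\Pi_n(h,h')-\Pi_n(h,h')|=o_P(\ell^{-2})$.

(c) If $\liminf_n\min_h\Pi_n(h,h)>0$, then (GA) holds. It also holds with $U_n^\circ(h)$ replaced by $(\hat\rho(h)-\rho_m(h))/\widehat{\mathrm{se}}(h)$.

The proof is in Appendix A.2.

**Corollary 1.** The assumptions of Theorem 1 of [BK] imply (C1)–(C4), and its conclusion follows from (a).

*Proof.* In that theorem $\mathcal D_n=\mathcal F\times\{1,\dots,n\}^w$, and $\mathcal H$ lies in a fixed lattice ball $\mathcal B$ around the origin. Its assumptions include $r^w/m^d\to0$ and
$$\frac{m^{2d}r^{2w}}{n^w}\to0,\quad m^d\sum_{\|i\|>r}\alpha_{1,1}(\|i\|)\to0,\quad \sum_i\alpha_{2,2}(\|i\|)<\infty,\quad m^{d/2}n^{w/2}\alpha_{1,n^w}(r)\to0,\tag{3.1}$$
for coefficients that dominate ours (Appendix A.1). Take $k=1$ and $\tau_h^2=N_hp\asymp n^w/m^d$. Then (3.1) gives (C2)–(C4), and it gives (C1) once $\Gamma=O(1)$.

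The anti-clustering condition (M3) of [BK] and regular variation yield, for every $\epsilon>0$,
$$\sum_{v\in\mathbb S-\mathbb S,\ \|v\|\le r}\mathbb P\Big(\max_{\mathcal B}|X|>\epsilon a_m,\ \max_{v+\mathcal B}|X|>\epsilon a_m\Big)=O(p).$$
Hence $\sum_{(h,s)\sim(h',s')}\mathbb E[I_sI_{s'}]=O(Np)$. By (2.3), $\mathbb E|\zeta_{h,s}\zeta_{h',s'}|\le\mathbb E[I_sI_{s'}]+3p^2$, and $r^wp\to0$. The same display and (3.1) give $\operatorname{Var}T=O(Np)$. So $\Gamma=O(1)$.

The second-moment calculation in [BK] identifies $\lim\Pi_n$ with their matrix $\Pi$, up to the constant rescaling of the coordinates. Now apply (a) with $R$ the identity. ∎

**Remark 1.** (i) No separate anti-clustering condition is needed. Each $(h,s)$ has at most $b=Cr^w$ neighbours with a given lag $h'$. Therefore (2.3) and (C2) always give $\Gamma\le Cr^w$.

(ii) Šidák's (1967) inequality states that $\mathbb P(|G_i|\le z_i\text{ for all }i)\ge\prod_i\mathbb P(|G_i|\le z_i)$ for every centred Gaussian vector. In the situation of (c), the intervals $\hat\rho(h)\pm z\,\widehat{\mathrm{se}}(h)$ thus cover all $\rho_m(h)$ with probability at least $(2\Phi(z)-1)^H-o(1)$.

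### 3.2 Max-stable processes with Fréchet margins

Let $X$ be max-stable with unit Fréchet margins, and take $A=B=(1,\infty)$. Write $u=a_m$ and $\chi=\rho_{AB}$. Then $p=1-e^{-1/u}$ and
$$c_u(v):=\operatorname{Cov}(I_0,I_v)=e^{-2/u}\big(e^{\chi(v)/u}-1\big)=\frac{\chi(v)}u\big(1+O(u^{-1})\big),\qquad 0\le c_u(v)\le\frac{\chi(v)}u.\tag{3.2}$$

The vector $X_{\mathcal D_n}$ is the componentwise maximum of a Poisson process with intensity $\mu_{\mathcal D_n}$. For nonempty $E\subset\mathcal D_n$, let $\nu_E$ be the $\mu_{\mathcal D_n}$-mass of the vectors that exceed 1 exactly on $E$. The exceedance set $\{s:I_s=1\}$ is then the union of the points of a Poisson process $\mathcal P$ of sets, with intensities $\lambda_E=\nu_E/u$. We call these points *clusters*. We have
$$\sum_{E\ni s,t}\nu_E=\chi(s-t).\tag{3.3}$$
By Harris's inequality, increasing functions of $\mathcal P$ are nonnegatively correlated.

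**Theorem 2.** Let $0\notin\mathcal H_n$, and assume
$$\bar\chi:=\sum_{v\in\mathbb S-\mathbb S}\chi(v)<\infty,\qquad \vartheta:=\inf_n\min_{s\in\mathcal D_n}\nu_{\{s\}}>0.\tag{3.4}$$

(a) For large $n$, $\sigma_h^2\ge cM_h$ for all $h\in\mathcal H_n$. Hence (C1)–(C4) with $\tau_h^2=M_h$ imply all conclusions of Theorem 1.

(b) If (GA) holds, then $\min_hM_h\to\infty$.

*Proof.* (a) Harris's inequality and (3.2) give, for large $n$,
$$\operatorname{Var}S(h)\ge M_h/2,\qquad \kappa_h^2\operatorname{Var}T\le\kappa_h^2\bar\chi N/u\le2\bar\chi\kappa_hM_h.\tag{3.5}$$
If $\kappa_h\le1/(16\bar\chi)$, the triangle inequality in $L^2$ yields $\sigma_h^2\ge M_h/8$.

Otherwise, let $\beta_s$ indicate that $\{s\}$ occurs in $\mathcal P$, and let $I_s'$ indicate that a larger cluster covers $s$. Switching $\beta_s$ from 0 to 1 changes $L(h)$ by $(1-I_s')(I_{s+h}+I_{s-h}-\kappa_h)$, where unobserved sites are omitted. The mean of this change is at most $2p-\kappa_h(1-p)\le-\kappa_h/2$. The $\beta_s$ are independent, with variances at least $\vartheta/(2u)$. Therefore
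$$\sigma_h^2\ge\sum_s\operatorname{Var}\mathbb E[L(h)\mid\beta_s]\ge\frac{N\vartheta\kappa_h^2}{8u}\ge cM_h.$$

(b) By Harris's inequality, $\mathbb P(\hat\rho(h)=0)\ge(1-M_h/N_h)^{N_h}\ge e^{-2M_h}$. This is an atom of $U_n^\circ(h)$, whereas $G_n^\circ(h)$ has none. ∎

**Remark 2.** By (3.2), $\rho_m(h)=\varphi_u(\chi(h))$ for the known increasing function $\varphi_u(x)=p+p^{-1}e^{-2/u}(e^{x/u}-1)$. A band for $\rho_m$ thus gives a band for $\chi$ with the same coverage, without any bias condition.

## 4 Generalised least squares with a growing set of lags

Let $\Theta$ be a compact convex parameter set with interior point $\theta^\star$, and let $\rho_{n,\theta}$ be a parametric model. It may be a model for the limiting extremogram or, in the max-stable case, $\varphi_u\circ\chi_\theta$. Put
$$g_n(\theta)=\Big(\sqrt{N_h/N}\,\big(\hat\rho(h)-\rho_{n,\theta}(h)\big)\Big)_{h\in\mathcal H_n},$$
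and let $\hat\theta_n$ minimise $g_n(\theta)^\top\hat V_ng_n(\theta)$.

**Assumption 2.**

- (G1) Conditions (C1)–(C4) hold with $\tau_h^2=N_hp$, and $\max_h\tau_h|\rho_m(h)-\rho_{n,\theta^\star}(h)|\to0$.
- (G2) The model is twice continuously differentiable in $\theta$. Its first and second partial derivatives, as vectors indexed by $\mathcal H_n$, have $|\cdot|_1$-norms bounded uniformly in $n$ and $\theta$.
- (G3) $|g_n(\theta)-g_n(\theta^\star)|_2\ge c|\theta-\theta^\star|_2$ on $\Theta$.
- (G4) There are nonrandom symmetric matrices $V_n$ with eigenvalues at least $c$ and absolute row sums at most $C$. The matrix $\hat V_n$ is symmetric, and the largest absolute row sum of $\hat V_n-V_n$ is $o_P((\Gamma\ell)^{-1/2})$.

**Theorem 3.** Let Assumptions 1 and 2 hold. Let $\mathrm P_n$ be the Jacobian of $-g_n$ at $\theta^\star$, and put $R_n=(\mathrm P_n^\top V_n\mathrm P_n)^{-1}\mathrm P_n^\top V_n$. If $R_n\Pi_nR_n^\top\to\Pi_V$, then
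$$\sqrt{Np}\,(\hat\theta_n-\theta^\star)\xrightarrow{\ \mathcal D\ }\mathcal N(0,\Pi_V).$$

The proof is in Appendix A.3.

**Remark 3.** In the setting of Corollary 1 with an invertible limit covariance, Theorem 1(b) shows that $\hat V_n=\hat\Pi_n^{-1}$ satisfies (G4). The unknown $p$ enters only as a scalar factor, which does not affect the minimiser. This makes the optimal weighting discussed in [BK] feasible.

## 5 Brown–Resnick space-time processes

### 5.1 The model

Let $W$ be a centred Gaussian process with stationary increments, $W(0)=0$ and $\operatorname{Var}W(v)=2\delta(v)$. The Brown–Resnick process is $X(s)=\max_j\eta_je^{W_j(s)-\delta(s)}$. Here the $W_j$ are independent copies of $W$, and the $\eta_j$ form an independent Poisson process with intensity $x^{-2}dx$. The process is stationary (Kabluchko et al. 2009), and with $\bar\Phi=1-\Phi$,
$$\chi(v)=2\bar\Phi\big(\sqrt{\delta(v)/2}\big)\le e^{-\delta(v)/4}.$$
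We keep the notation of Section 3.2 and assume, for some $\alpha>0$,
$$\delta(v)>0\quad\text{and}\quad\delta(v)\ge c\|v\|^\alpha\qquad\text{for all nonzero }v\in\mathbb S-\mathbb S.\tag{5.1}$$
Models (I)–(III) of [BK] satisfy (5.1).

### 5.2 Gaussian approximation over all lags

**Theorem 4.** Let Assumption 1 and (5.1) hold, let $0\notin\mathcal H_n$, and suppose that
$$\min_hM_h\big/(\log N)^{7+8w/\alpha}\to\infty.$$
Then all conclusions of Theorem 1 hold with $\tau_h^2=M_h$, for any $r$ with $r^\alpha/(\log N)^2\to\infty$ and $r^{4w}(\log N)^7/\min_hM_h\to0$.

*Proof.* By Corollary 2.2 of Dombry and Eyi-Minko (2012), the $\alpha$-mixing coefficient between two finite sets $\mathcal U_1,\mathcal U_2$ is at most
$$2\sum_{s\in\mathcal U_1}\sum_{t\in\mathcal U_2}\chi(s-t).\tag{5.2}$$
Hence $\alpha_{2,\infty}(z)\le Ce^{-cz^\alpha}$.

Take $k=\lfloor\ell\rfloor$. Then $H^{1/k}\le e^2$, and $\ell\le C\log N$ because $H\le N^2$. The mixing terms in (C2)–(C4), including $\bar\alpha^{1/(2k)}$, decay faster than every power of $N$. Condition (C1) follows from $\Gamma\le Cr^w$.

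It remains to show $\vartheta>0$. By Šidák's inequality and (5.1),
$$\pi_0:=\mathbb P\big(|W(v)|\le\delta(v)/2\text{ for all }v\in\mathbb S-\mathbb S\big)\ge\prod_{v\ne0}\big(1-e^{-\delta(v)/16}\big)>0.\tag{5.3}$$
Let $\delta_0=\min_{v\ne0}\delta(v)>0$, the minimum being over $\mathbb S-\mathbb S$. On the event in (5.3), and for $1<x<e^{\delta_0/2}$, the function $xe^{W-\delta}$ exceeds 1 on $\mathbb S-\mathbb S$ only at the origin. By stationarity, $\nu_{\{s\}}\ge\pi_0(1-e^{-\delta_0/2})$. Theorem 2 completes the proof. ∎

### 5.3 The sharp threshold for the maximal deviation

We now take $\mathcal D_n=\mathcal F\times\{1,\dots,n\}^w$ and fix $c_0\in(0,1)$. Note that $\hat\rho(h)=\hat\rho(-h)$. Let $\mathcal H_n$ contain exactly one of $h,-h$ for every observable $h\ne0$ with $|h_{\mathcal I}|_\infty\le c_0n$, and no other lag. Then $H\asymp N_h\asymp N$. Put
$$\Lambda=\frac N{u^2}\sim Np^2,\qquad \gamma=\max\Big\{3,\frac{2w}\alpha-1\Big\},\qquad \Xi_n=\max_{h\in\mathcal H_n}U_n^\circ(h)^2-2\log H+\log\log H.$$

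**Theorem 5.** Let (5.1) hold.

(a) If $\Lambda/(\log N)^\gamma\to\infty$ and $u/\log N\to\infty$, then
$$\mathbb P(\Xi_n\le y)\to\exp\big(-\pi^{-1/2}e^{-y/2}\big),\qquad y\in\mathbb R.\tag{5.4}$$

(b) Suppose also that $\delta(v)\le C(1+\|v\|^\alpha)$ on $\mathbb S-\mathbb S$. If $\Lambda\ge1$ and $\Lambda/(\log N)^\gamma\to0$, then $\Xi_n\to\infty$ in probability, and (GA) fails.

The proof is in Appendix A.4. For $\alpha\ge w/2$ the boundary is set by the skewness of the counts $S(h)$. For $\alpha<w/2$ it is set by a lag that aligns two exceptionally large clusters.

**Corollary 2.** Let (5.1) hold, and let $m_n=n^{\beta_1}$ and $u=m_n^d$ with $\beta_1>0$. Then (GA) holds for the above $\mathcal H_n$ if and only if $\beta_1<w/(2d)$. In that case (5.4) also holds for the studentised extremogram.

*Proof.* By (3.2), $\min_hM_h\asymp n^{w-2d\beta_1}$. Apply Theorem 4, Theorem 2(b) and Lemma A.2(ii). ∎

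**Remark 4.** (i) Lemma A.2 gives a formula of Bartlett type. If $q=0$, $\beta_1<w/(2d)$, and $h_n\in\mathcal H_n$ satisfies $\|h_n\|^\alpha/\log n\to\infty$, then
$$\sqrt{N_{h_n}}\,\big(\hat\rho(h_n)-p\big)\xrightarrow{\ \mathcal D\ }\mathcal N\Big(0,\sum_{v\in\mathbb Z^d}\chi(v)^2\Big).$$
The rate does not depend on the threshold. For independent data the variance is 1. Bands calibrated under independence are therefore too narrow at distant lags when extremes cluster.

(ii) The exponent $\gamma$ is sharp for (5.4). For the stronger property (GA), we show only that the critical exponent lies between $\gamma$ and $7+8w/\alpha$. As in the theorems of [BK], thresholds are deterministic throughout.

## A Appendix

### A.1 Mixing coefficients

We also count the singletons of $\mathcal D_n$ as cells. For $k_1,k_2\in\mathbb N\cup\{\infty\}$ let
$$\alpha_{k_1,k_2}(z)=\sup|\mathbb P(A_1\cap A_2)-\mathbb P(A_1)\mathbb P(A_2)|.$$
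The supremum is over $A_i\in\sigma(X(s):s\in\mathcal U_i)$, where $\mathcal U_i$ is a union of at most $k_i$ cells and $\mathcal U_1,\mathcal U_2$ are at distance at least $z$. Bounded variables measurable with respect to these two $\sigma$-algebras satisfy the standard inequality
$$|\operatorname{Cov}(Y_1,Y_2)|\le4\,\alpha_{k_1,k_2}(z)\sup|Y_1|\sup|Y_2|.\tag{A.1}$$

In the setting of Corollary 1, the cell of $(h,s)$ contains $s$ and lies in $s+\mathcal B$. Our coefficients are then bounded by the coefficients for unions of balls with which [BK] work (their Appendix A.1), with $n^w$ in place of $\infty$.

### A.2 Proof of Theorem 1

Write $\xi_{h,s}=\zeta_{h,s}/\tau_h$ and $Z(h)=\sum_s\xi_{h,s}$, and let $b=Cr^w$ be as in Remark 1. Put
$$Q(h,h')=\sum_{s,s':(h,s)\sim(h',s')}\xi_{h,s}\xi_{h',s'},$$
and let $Q^+(h,h')$ be the same sum with absolute values.

**Lemma A.1.** $\mathbb E\max_{h,h'}|Q-\Pi_n|=o(\ell^{-2})$ and $\mathbb E\max_{h,h'}Q^+\le\Gamma+o(1)$.

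*Proof.* By (A.1) and (C2), $\max|\mathbb EQ-\Pi_n|=o(\ell^{-2})$. Also $\mathbb EQ^+\le\Gamma$.

Fix $h,h'$, and write $Q-\mathbb EQ$ or $Q^+-\mathbb EQ^+$ as $\sum_eY_e$, a sum of centred terms over at most $Nb$ pairs $e=(s,s')$. We have $|Y_e|\le\eta:=2/\tau^2$ and $\sum_e\mathbb E|Y_e|\le2\Gamma$. The support of $e$ is the union of its two cells. Each site lies in at most $4b$ supports, so each support is within distance $r$ of at most $Cb^2$ supports.

Expand the $2k$-th moment over tuples $(e_1,\dots,e_{2k})$. Join two positions of a tuple if their supports are within distance $r$.

Suppose that some position is isolated, at distance $z>r$ from the rest. By (A.1), the term is at most $4\eta^{2k}\alpha_{2,4k-2}(z)$ in modulus. With the other entries fixed, the sum of $\alpha_{2,4k-2}(z)$ over the isolated entry is at most $Ckb\bar\alpha$. These tuples therefore contribute at most
$$Ck^2b\,\bar\alpha\,(Nb)^{2k-1}\eta^{2k}.\tag{A.2}$$

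There are at most $Ckb^2(Nb)^{2k-1}$ other tuples, and each has $j\le k$ components. Choose a root in every component and bound the other factors by $\eta$. Repeated use of (A.1) bounds the term by
$$\eta^{2k-j}\prod_{\text{roots}}\mathbb E|Y_e|+4k\eta^{2k}\alpha_{2,4k-2}(r).$$
Since $b\,\alpha_{2,4k-2}(r)\le C\bar\alpha$, the second parts add up to at most (A.2).

For the first parts, we sum over rooted spanning forests. At most $4^k(2k)^{2k-j}$ of these have $j$ trees. As $kb^2\eta\to0$ by (C1), the total is at most
$$4^k\sum_{j\le k}(2\Gamma)^j(Ckb^2\eta)^{2k-j}\le(Ck\Gamma b^2/\tau^2)^k.$$

Taking $2k$-th roots and the maximum over the $H^2$ pairs of lags gives
$$\mathbb E\max_{h,h'}\Big|\sum_eY_e\Big|\le CH^{1/k}\Big\{\frac{b\sqrt{k\Gamma}}\tau+\frac{Nb}{\tau^2}\Big(\frac{\bar\alpha}N\Big)^{1/(2k)}\Big\}.$$
This is $o(\ell^{-2})$ by (C1) and (C3). ∎

**Part I: Gaussian approximation of $Z$.** Put $\epsilon=\varepsilon\ell^{-1/2}$ and $\beta=2\ell/\epsilon$. Let $R_j$ be the rows of $R$. Fix a smooth $g:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/2]$ and 0 on $[1,\infty)$. Define
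$$F(x)=\beta^{-1}\log\sum_je^{\beta(R_jx-y_j)},\qquad f=g(F/\epsilon).$$
Since $0\le F(x)-\max_j(R_jx-y_j)\le\epsilon/2$, we have $\mathbf 1\{Rx\le y\}\le f(x)\le\mathbf 1\{Rx\le y+\epsilon\}$.

Let $\pi_j(x)$ be the probability weights proportional to $e^{\beta(R_jx-y_j)}$, and set
$$\Omega_{hh'}=\sum_j\pi_j|R_{jh}R_{jh'}|+\sum_{j,j'}\pi_j\pi_{j'}|R_{jh}R_{j'h'}|.$$
Then $\sum_{h,h'}\Omega_{hh'}\le2$ and $\Omega_{hh'}(x+x')\le e^{4\beta|x'|_\infty}\Omega_{hh'}(x)$. The derivatives of $F$ of order $i$ are $\beta^{i-1}$ times joint cumulants of the entries $R_{jh}$ under $\pi$. Hence
$$|\partial_hf|\le\frac C\epsilon,\qquad|\partial_{hh'}f|\le\frac{C\ell}{\epsilon^2}\Omega_{hh'},\qquad\sum_{h''}|\partial_{hh'h''}f|\le\frac{C\ell^2}{\epsilon^3}\Omega_{hh'}.\tag{A.3}$$

Take $G_n$ independent of $X$, and put $Z^t=\sqrt t\,Z+\sqrt{1-t}\,G_n$. Gaussian integration by parts gives
$$2\frac d{dt}\mathbb Ef(Z^t)=t^{-1/2}\sum_{h,s}\mathbb E[\xi_{h,s}\partial_hf(Z^t)]-\sum_{h,h'}\Pi_n(h,h')\,\mathbb E\,\partial_{hh'}f(Z^t).$$
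Define the vector $\Delta_{h,s}$ by $\Delta_{h,s}(h')=\sum_{s':(h',s')\sim(h,s)}\xi_{h',s'}$. All its coordinates may be nonzero, but $|\Delta_{h,s}|_\infty\le b/\tau$ however long the lags are. By (C1), $\beta b/\tau\to0$. Taylor's formula and (A.3) therefore give
$$\partial_hf(Z^t)=\partial_hf(Z^t-\sqrt t\,\Delta_{h,s})+\sqrt t\sum_{h'}\Delta_{h,s}(h')\partial_{hh'}f(Z^t)+O\Big(\frac{t\ell^2b}{\epsilon^3\tau}\sum_{h'}|\Delta_{h,s}(h')|\,\Omega_{hh'}(Z^t)\Big).$$

Given $G_n$, the first term on the right depends only on cells at distance more than $r$ from the cell of $(h,s)$, so (A.1) applies to it. After multiplication by $\xi_{h,s}$ and summation over $s$, the other two terms produce $Q$ and at most $Q^+$. Integrating over $t$, we obtain
$$|\mathbb Ef(Z)-\mathbb Ef(G_n)|\le C\Big\{\frac{HN\alpha_{1,\infty}(r)}{\epsilon\tau}+\frac\ell{\epsilon^2}\mathbb E\max|Q-\Pi_n|+\frac{\ell^2b}{\epsilon^3\tau}\mathbb E\max Q^+\Big\}.$$
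This tends to zero by (C4), Lemma A.1 and (C1), uniformly in $R$ and $y$. Thus (a) holds with $Z$ in place of $U_n$.

**Part II: The ratio and the covariance estimator.** Since $\Pi_n(h,h)\le\Gamma+o(1)$, Part I gives $|Z|_\infty=O_P(\sqrt{\Gamma\ell})$. Moreover $T-Np=O_P(\sqrt{\Gamma Np})$ and $Np\ge\tau^2$. By (2.1) and (C1),
$$|U_n-Z|_\infty=O_P(\Gamma\sqrt\ell/\tau)=o_P(\ell^{-1/2}),$$
which proves (a).

Since $S(h)/T-\kappa_h=L(h)/T$, the definition of $\hat\zeta$ gives
$$|\hat\zeta_{h,\cdot}-\zeta_{h,\cdot}|_2\le\frac{|S(h)-M_h|}{\sqrt{N_h}}+\frac{|L(h)|}{\sqrt T}+\frac{\kappa_h|T-Np|}{\sqrt N}.$$
Here $S(h)-M_h=L(h)+\kappa_h(T-Np)$ and $\kappa_h\sqrt{Np}\le\tau_h$. So the right side divided by $\tau_h$ is $O_P(\sqrt{\Gamma\ell}/\tau)$, uniformly in $h$. Also $\max_h|\xi_{h,\cdot}|_2^2\le\max Q^+=O_P(\Gamma)$. For fixed $h,h'$, the matrix of the relation $\sim$ has row and column sums at most $b$, hence operator norm at most $b$. It follows that
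$$\max|\hat\Pi_n-Q|=O_P(b\Gamma\sqrt\ell/\tau)=o_P(\ell^{-2}).$$
Together with Lemma A.1 this proves (b).

For (c) we use Nazarov's inequality (Chernozhukov et al. 2017, Lemma A.1). It states that a centred Gaussian vector $G$ of dimension $j\ge2$, with variances bounded below, satisfies $\mathbb P(G\le y+\epsilon)-\mathbb P(G\le y)\le C\epsilon\sqrt{\log j}$. Apply it to $(G_n,-G_n)$ and let $\varepsilon\downarrow0$ in (a). Rescaling the coordinates preserves rectangles, so (GA) holds, both for $U_n^\circ$ and for $(L(h)/\sigma_h)_h$.

In particular $\max_h|L(h)|/\sigma_h=O_P(\sqrt\ell)$. By (2.1), the studentised vector equals $(Z(h)/|\hat\Pi_n(h,h)|^{1/2})_h$. By (b), it differs from $(L(h)/\sigma_h)_h$ by $o_P(\ell^{-3/2})$ in the maximum norm. A second application of Nazarov's inequality completes the proof. ∎

### A.3 Proof of Theorem 3

Put $e=g_n(\theta^\star)$, $\Delta=\hat\theta_n-\theta^\star$ and $D=e-g_n(\hat\theta_n)$. By (G1), $|\sqrt{Np}\,e-U_n|_\infty\to0$. Hence $\sqrt{Np}\,|e|_\infty=O_P(\sqrt{\Gamma\ell})$.

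With probability tending to one, $\hat V_n$ satisfies the bounds imposed on $V_n$, with other constants. Minimality of $\hat\theta_n$, (G2) and (G3) then give
$$c|\Delta|_2^2\le D^\top\hat V_nD\le2e^\top\hat V_nD\le C|e|_\infty|D|_1\le C|e|_\infty|\Delta|_2 .$$
So $|\Delta|_2\le C|e|_\infty=o_P(1)$, and $\hat\theta_n$ is interior with probability tending to one. Expanding the first-order condition with (G2) yields
$$\mathrm P_n^\top\hat V_n\mathrm P_n\,\Delta=\mathrm P_n^\top\hat V_ne+O_P(|e|_\infty^2).$$

By (G3), the eigenvalues of $\mathrm P_n^\top V_n\mathrm P_n$ are bounded below. By (C1), $\sqrt{Np}\,|e|_\infty^2=O_P(\Gamma\ell/\tau)=o_P(1)$. Condition (G4) lets us replace $\hat V_n$ by $V_n$, so $\sqrt{Np}\,\Delta=R_nU_n+o_P(1)$. The rows of $R_n$ have bounded $|\cdot|_1$-norms, and Theorem 1(a) applies. ∎

### A.4 Proof of Theorem 5

Let $r_*=C_*(\log N)^{1/\alpha}$, with $C_*$ so large that $\sum_{\|v\|>r_*}\chi(v)\le N^{-20}$. Call $h\in\mathcal H_n$ *far* if $\|h\|>2r_*$, and *near* otherwise. There are $O((\log N)^{w/\alpha})$ near lags.

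Fix $y$, and let $z>0$ satisfy $z^2=2\log H-\log\log H+y$. Then $2H\bar\Phi(z)\to\pi^{-1/2}e^{-y/2}$.

**Part I: Covariances at far lags.** Let $\mathcal E_h=\{(s,s')\in\mathcal D_n^2:s'-s=\pm h\}$ and
$$\Sigma_\chi(h,h')=\frac12\sum_{(s,s')\in\mathcal E_h}\ \sum_{(t,t')\in\mathcal E_{h'}}\chi(s-t)\chi(s'-t').$$

**Lemma A.2.** Let $u\le N$.

(i) Uniformly over far $h,h'$, we have $\operatorname{Cov}(L(h),L(h'))=u^{-2}\{\Sigma_\chi(h,h')+O(N/u)\}$. The matrix $(\Sigma_\chi(h,h')/\sqrt{N_hN_{h'}})$ has its eigenvalues in $[\vartheta^2,\bar\chi^2]$.

(ii) If also $u/\log N\to\infty$, then $\mathbb P(|G_n^\circ|_\infty\le z)\to\exp(-\pi^{-1/2}e^{-y/2})$.

*Proof.* (i) With $\bar I_s=I_s-p$,
$$L(h)=\sum_{s\in\mathcal D_n(h)}\big(\bar I_s\bar I_{s+h}-c_u(h)\big)+\Big\{p\sum_{s\in\mathcal D_n(h)}(\bar I_s+\bar I_{s+h})-\kappa_h\sum_{s\in\mathcal D_n}\bar I_s\Big\}.$$
For far $h$ we have $\kappa_h\le2p$. By (3.2), the term in braces has variance $O(N/u^3)$. Any site $t$ is farther than $r_*$ from one of $s,s+h$, so (5.2) gives $\mathbb E[\bar I_s\bar I_{s+h}\bar I_t]=O(N^{-20})$.

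Now consider the four sites $s,s+h,t,t+h'$. Either one of them is farther than $r_*$ from the other three, or they form two close pairs at mutual distance more than $r_*$, each containing one of $s,s+h$. In both cases (5.2) gives
$$\mathbb E[\bar I_s\bar I_{s+h}\bar I_t\bar I_{t+h'}]=c_u(s-t)c_u(s+h-t-h')+c_u(s-t-h')c_u(s+h-t)+O(N^{-20}).$$
Summation and (3.2) prove the formula.

By (3.3), the matrix $\chi=(\chi(s-t))_{s,t\in\mathcal D_n}$ equals $\sum_E\nu_E\mathbf 1_E\mathbf 1_E^\top$. Its eigenvalues therefore lie in $[\vartheta,\bar\chi]$. The matrix in (i) is the compression of $\chi\otimes\chi$ to the orthonormal vectors $\mathbf 1_{\mathcal E_h}/\sqrt{2N_h}$.

(ii) The near lags are negligible by a union bound. By (i), the correlations $\varrho_{hh'}$ at far lags are within $O(1/u)$ of the entries of a correlation matrix with eigenvalues in $[c,C]$. Thus $|\varrho_{hh'}|\le1-c$ for $h\ne h'$. Moreover, for all but $O(H\log^4N)$ pairs,
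$$|\varrho_{hh'}|\le(\log N)^{-2}+O(1/u)=o(1/\log N).$$
By the normal comparison lemma (Leadbetter et al. 1983, Lemma 11.1.2), the probability differs from that for independent coordinates by at most
$$C\sum_{h\ne h'}|\varrho_{hh'}|(1-\varrho_{hh'}^2)^{-1/2}\exp\big(-z^2/(1+|\varrho_{hh'}|)\big).$$
The exceptional pairs contribute at most $N^{-c+o(1)}$. The others contribute $H^2e^{-z^2}o(1/\log N)=o(1)$. ∎

If $\Lambda>(\log N)^{8+8w/\alpha}$, assertion (a) now follows from Theorem 4. Passing to subsequences, we may assume from here on that
$$1\le\Lambda\le(\log N)^{8+8w/\alpha},\qquad\text{so that}\quad u=N^{1/2-o(1)}.$$

**Part II: Compound Poisson approximation.** Let $r$ be either $r_*$ or $r_\circ=(\log\log N)^{2/\alpha}$. Delete all clusters of diameter greater than $r$, and let $S_r(h)\le S(h)$ be the resulting counts. For $r=r_*$, the probability that anything is deleted is at most $N^{-19}$. The retained clusters have at most $K=Cr^w$ sites, and sums over $E,E'$ now run over them.

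For far $h$ put $\omega_h(E,E')=|(E\times E')\cap\mathcal E_h|$. Since $\|h\|>2r$, we have $\omega_h\le\min\{|E|,|E'|\}$. Let $Y$ be the compound Poisson vector, indexed by the far lags, with cumulant function
$$\psi(\theta)=\log\mathbb Ee^{\theta\cdot Y}=\frac12\sum_{E,E'}\lambda_E\lambda_{E'}\big(e^{\theta\cdot\omega(E,E')}-1\big).$$
Call $h,h'$ *linked* if $\|h-h'\|\le2r$ or $\|h+h'\|\le2r$. For unlinked lags $\omega_h\omega_{h'}=0$. Hence groups of coordinates of $Y$ with no links between them are independent.

Let $\chi_r$ be the matrix (3.3) formed from the retained clusters. Then
$$\mathbb EY(h)=u^{-2}\sum_{s\in\mathcal D_n(h)}\chi_r(s,s)\chi_r(s+h,s+h),\qquad\operatorname{Cov}Y=u^{-2}\Sigma_{\chi_r}.$$
We have $0\le\chi(s-t)-\chi_r(s,t)\le\min\{\chi(s-t),Ce^{-cr^\alpha}\}$. So the row sums of $\chi-\chi_r$ decay faster than every power of $\log N$. By Lemma A.2,
$$\mathbb EY(h)=M_h+o(1/\log N),\qquad\varsigma_h^2:=\operatorname{Var}Y(h)=\sigma_h^2\big(1+o(1/\log N)\big)\asymp\Lambda.$$
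Singletons are retained, so the eigenvalue argument of Lemma A.2 applies to $\chi_r$. Distinct coordinates of $Y$ therefore have correlation at most $1-c$ in modulus.

Since $T/(Np)=1+O_P(N^{-1/4})$, identity (2.1) gives, uniformly over far lags,
$$U_n^\circ(h)=\big(1+o_P(1/\log N)\big)\frac{S(h)-\mathbb EY(h)}{\varsigma_h}+o_P(1/\log N).\tag{A.4}$$

**Lemma A.3.** Fix $j$, and restrict $S_r$, $Y$ and $\psi$ to any $j$ distinct far lags $h_1,\dots,h_j$. Let $x\in\mathbb R^j$ satisfy $K|x|_1=o(\log N)$. Then $\mathbb Ee^{x\cdot S_r}\le2e^{\psi(x)}$ for large $n$. If also $\min_i|x_i|\ge N^{-o(1)}$, then every orthant $\mathcal O=\{v:x_i(v_i-a_i)\ge0\text{ for all }i\}$ satisfies
$$|\mathbb P(S_r\in\mathcal O)-\mathbb P(Y\in\mathcal O)|\le N^{-1/2+o(1)}e^{\psi(x)-x\cdot a}.$$
The bounds are uniform in the lags.

*Proof.* Multiply the cluster intensities by $t\in[0,1]$. Let $\phi_t(\theta)$ be the resulting expectation of $e^{\theta\cdot S_r}$, for complex $\theta$ with real part $x$. Let $D_E\in[0,2K]^j$ be the increase of $S_r$ when the cluster $E$ is added. Differentiating the Poisson probabilities gives
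$$\partial_t\phi_t(\theta)=\sum_E\lambda_E\,\mathbb E\big[e^{\theta\cdot S_r}(e^{\theta\cdot D_E}-1)\big].$$

Say that $E'$ touches $E$ if it meets $E$ or some $E\pm h_i$. The clusters touching $E$ have total intensity at most $\iota=(2j+1)K/u$. Let $n_E$ be their number, and put $B_0=e^{2K|x|_1}=N^{o(1)}$. We claim that
$$\Big|e^{\theta\cdot D_E}-1-\sum_{E'\text{ present}}\big(e^{\theta\cdot\omega(E,E')}-1\big)\Big|\le3B_0\,n_E(n_E-1).$$
For $n_E=0$ everything vanishes. If $n_E=1$ and the touching cluster $E'$ is disjoint from $E$, then $D_E=\omega(E,E')$. If it meets $E$, both vectors vanish, because $E\cup E'$ has diameter at most $2r$. For $n_E\ge2$ the left side is at most $2B_0(1+n_E)$. This proves the claim.

The Mecke formula (Last and Penrose 2017, Chapter 4) replaces an expected sum over points by an integral against the intensity, with the point added to the process. It gives
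$$\mathbb E\Big[e^{\theta\cdot S_r}\sum_{E'\text{ present}}(e^{\theta\cdot\omega(E,E')}-1)\Big]=t\sum_{E'}\lambda_{E'}(e^{\theta\cdot\omega(E,E')}-1)\,\mathbb Ee^{\theta\cdot(S_r+D_{E'})},$$
$$\mathbb E[e^{x\cdot S_r}n_E]\le B_0\iota\,\phi_t(x),\qquad\mathbb E[e^{x\cdot S_r}n_E(n_E-1)]\le B_0^2\iota^2\phi_t(x).$$
In particular $|\mathbb Ee^{\theta\cdot(S_r+D_{E'})}-\phi_t(\theta)|\le2B_0^2\iota\,\phi_t(x)$. Since $\sum_E\lambda_E\le N/u$, we conclude that
$$|\partial_t\phi_t(\theta)-2t\psi(\theta)\phi_t(\theta)|\le\epsilon\,\phi_t(x),\qquad\epsilon=7B_0^3\iota^2N/u=N^{-1/2+o(1)}.$$

For $\theta=x$ this yields $\phi_t(x)\le e^{t^2\psi(x)+\epsilon}$, which proves the first assertion. For complex $\theta$ we use $\operatorname{Re}\psi(\theta)\le\psi(x)$ and variation of constants:
$$|\phi_1(\theta)-e^{\psi(\theta)}|\le\epsilon\int_0^1e^{(1-t^2)\psi(x)}\phi_t(x)\,dt\le2\epsilon e^{\psi(x)}.$$
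Fourier inversion gives $|\mathbb P(S_r=v)-\mathbb P(Y=v)|\le2\epsilon e^{\psi(x)-x\cdot v}$ for $v\in\mathbb Z^j$. Summation over $\mathcal O$ costs the factor $\prod_i(1-e^{-|x_i|})^{-1}=N^{o(1)}$. ∎

We next record two consequences of the condition
$$\sqrt{\log N/\Lambda}\ \max\{1,K^{1-\alpha/w}\}\to0.\tag{A.5}$$
It holds for $r=r_*$ under the assumption of (a). It holds for $r=r_\circ$ if $\Lambda\ge\log^2N$. Under (A.5), every $x$ with $|x|_1=O(z/\sqrt\Lambda)$ satisfies $K|x|_1=o(\log N)$, and $|x|_1|E|=o(|E|^{\alpha/w})$ uniformly over retained clusters.

For large $t$, a cluster that contains $s$ and has more than $t$ sites reaches distance $ct^{1/w}$ from $s$. By (3.3), $\sum_{E\ni s,|E|>t}\nu_E\le Ce^{-ct^{\alpha/w}}$. At such $x$, every third partial derivative of $\psi$ is therefore at most
$$\Lambda\max_s\sum_{E\ni s}\nu_E|E|^2e^{|x|_1|E|}\le C\Lambda.\tag{A.6}$$
In particular $\psi(x)=x\cdot\mathbb EY+\frac12\operatorname{Var}(x\cdot Y)+o(z^2)$.

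Define the events $A_h^\pm=\{\pm(S_r(h)-\mathbb EY(h))\ge z\varsigma_h\}$. For one lag, the choice $x=\pm z/\varsigma_h$ makes the Chernoff factor $e^{\psi(x)-x\cdot a}$ equal to $N^{-1+o(1)}$. For two lags with correlation at most $1-c$ in modulus, the choice $x_i=\pm z/((2-c)\varsigma_{h_i})$ makes it at most $N^{-2/(2-c)+o(1)}$.

Suppose that $j$ distinct far lags form $i<j$ components under linking. Keep two lags from one component and one from each of the others. Markov's inequality and Lemma A.3 give, for any signs,
$$\mathbb P(A_{h_1}^\pm\cap\dots\cap A_{h_j}^\pm)\le N^{-i-c}.\tag{A.7}$$

**Part III: Proof of (a).** Take $r=r_*$. We first show that, uniformly over far $h$,
$$\mathbb P\big(\pm(Y(h)-\mathbb EY(h))\ge z\varsigma_h\big)\sim\bar\Phi(z).\tag{A.8}$$
Restrict $\psi$ to the lag $h$. By (A.6), the equation $\psi'(x)=\mathbb EY(h)\pm z\varsigma_h$ has a solution $x\sim\pm z/\varsigma_h$, and
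$$x\psi'(x)-\psi(x)=z^2/2+O(z^3/\sqrt\Lambda)=z^2/2+o(1).$$
The last step uses $\Lambda/\log^3N\to\infty$.

Under the law tilted by $e^{xY(h)}$, the variable $Y(h)$ is again compound Poisson, with variance $\psi''(x)\sim\varsigma_h^2$. By the Berry–Esseen theorem, its Kolmogorov distance from the matching normal law is at most $C\psi'''(x)/\psi''(x)^{3/2}=o(1/z)$. Undoing the tilt shows that the probability in (A.8) is $(1+o(1))e^{-z^2/2}/(z\sqrt{2\pi})$, as required.

Let $\Upsilon$ be the number of far lags at which $A_h^+\cup A_h^-$ occurs. For $j$ pairwise unlinked lags, Lemma A.3 and (A.8) give
$$\mathbb P(A_{h_1}^\pm\cap\dots\cap A_{h_j}^\pm)=(1+o(1))\bar\Phi(z)^j+O(N^{-j-1/2+o(1)}).$$
There are $(1+o(1))H^j$ such tuples. There are at most $N^{i+o(1)}$ tuples with $i<j$ components, and by (A.7) they contribute $o(1)$. Hence the factorial moments of $\Upsilon$ converge to those of the Poisson law with mean $\pi^{-1/2}e^{-y/2}$. Together with (A.4), this proves (5.4) for the maximum over far lags.

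Now let $h$ be near. Split $L(h)$ into sums of $\zeta_{h,s}$ over blocks of side of order $r_*$. These sums are bounded by $CK$. By Harris's inequality, (3.5) and Theorem 2, their variances add up to at most
$$2\operatorname{Var}S(h)+2\kappa_h^2\operatorname{Var}T\le C\sigma_h^2.$$
Deleting the long clusters changes their means and variances by $O(N^{-10})$. After the deletion they fall into a bounded number of families of independent variables.

For independent centred summands bounded by $t/j$, with total variance $v$, Bennett's inequality bounds the two-sided tail at $t$ by $2(ejv/t^2)^j$. Here $\sigma_h^2\ge c\Lambda$, and so $K=o(\sigma_h\sqrt{\log N})$. Therefore
$$\mathbb P\big(|L(h)|>\sigma_h\sqrt{\log N}\big)=O\big((\log N)^{-j}\big)\qquad\text{for every fixed }j.$$
Take $j>w/\alpha$ and sum over the near lags. Since $z^2\sim2\log N$, they do not affect the limit. This proves (a).

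**Part IV: Proof of (b).** It suffices to show that $\Xi_n\to\infty$ in probability. The failure of (GA) then follows from Lemma A.2(ii).

*Case 1: $\Lambda=o(\log^3N)$.* Take $r=r_\circ$, so that $K=o(z)$. Since $S\ge S_r$ and $y$ is arbitrary, by (A.4) it is enough to show that some $A_h^+$ occurs with probability tending to one.

Fix a far lag and drop it from the notation. Put $P=\mathbb P(Y\ge\mathbb EY+z\varsigma)$ and $a=z\varsigma+C_1K$, where $C_1$ is a large constant. Let $x>0$ solve $\psi'(x)=\mathbb EY+a$, and set $\Psi(a)=x\psi'(x)-\psi(x)$.

The jumps of $Y$ lie in $[1,K]$, so $\psi''\le\psi'''\le K\psi''$. It follows that $\varsigma^2+a\le\psi''(x)\le\varsigma^2e^{xK}$. Viewed as functions of $a$, we have $\Psi'=x$ and $\Psi''=1/\psi''(x)\le1/(\varsigma^2+a)$. Integration gives
$$x\le\frac a{\varsigma^2}\le\frac{2z}\varsigma,\qquad\Psi(a)\le\frac{a^2}{2\varsigma^2}-\frac{a^3}{6\varsigma^2(\varsigma^2+a)}.\tag{A.9}$$

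Write $\tilde\varsigma^2=\psi''(x)$. Under the tilted law, the event
$$-C_1K\le Y-\mathbb EY-a\le C_1K+1/x$$
has probability at least $c\min\{1,1/(x\tilde\varsigma)\}$. If $\tilde\varsigma\le C_1K/2$, this follows from Chebyshev's inequality. Otherwise it follows from the Berry–Esseen bound $CK/\tilde\varsigma$, provided $C_1$ is large. Undoing the tilt gives
$$P\ge cz^{-1}e^{-\Psi(a)-CxK}.\tag{A.10}$$
By (A.9), and since $c\le\varsigma=o(z^3)$,
$$P/\bar\Phi(z)\ge c\exp\big(cz^2\min\{1,z/\varsigma\}-CzK/\varsigma\big)\to\infty.\tag{A.11}$$

We have $xK=o(\log N)$ and $x\ge a\varsigma^{-2}e^{-xK}\ge N^{-o(1)}$. By (A.10), the Chernoff factor at the level $\mathbb EY+z\varsigma$ is $e^{-\Psi(a)+C_1xK}\le N^{o(1)}P$. Lemma A.3 therefore gives, uniformly,
$$\mathbb P(A_h^+)\sim P_h,\qquad\mathbb P(A_h^+\cap A_{h'}^+)\sim P_hP_{h'}\quad\text{for unlinked }h,h'.$$

Let $\Upsilon^+$ count the events $A_h^+$ that occur. By (A.11), $\mathbb E\Upsilon^+\to\infty$. It remains to bound the contribution of distinct linked pairs to its second moment. If $\Lambda\ge\log^2N$, this contribution is $o(1)$ by (A.7). If $\Lambda<\log^2N$, it is at most $CK\,\mathbb E\Upsilon^+$, while (A.11) gives $\mathbb E\Upsilon^+\ge ce^{c\sqrt{\log N}}\gg K$. In both cases $\operatorname{Var}\Upsilon^+=o((\mathbb E\Upsilon^+)^2)$, so $\mathbb P(\Upsilon^+\ge1)\to1$.

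*Case 2: $\Lambda=o((\log N)^{2w/\alpha-1})$.* We use the Poisson process with intensity $\mu_{\mathcal D_n}$. For $s\in\mathcal D_n$ let
$$\mathcal G_s=\big\{x:\ x_s>N^{3/4},\ \ e^{-3\delta(t-s)/2}\le x_t/x_s\le e^{-\delta(t-s)/2}\text{ for all }t\in\mathcal D_n\big\}.$$
These sets are disjoint. By (5.3) and stationarity, $\mu_{\mathcal D_n}(\mathcal G_s)\ge\pi_0N^{-3/4}$.

Fix $f\in\mathcal F$, and choose two cubes $\mathcal Q_1,\mathcal Q_2\subset\{f\}\times\{1,\dots,n\}^w$ with $\mathcal Q_2-\mathcal Q_1\subset\pm\mathcal H_n$. Their sides, their mutual distance and their distances from the boundary are all taken of order $n$. The number of Poisson points in $\bigcup_{s\in\mathcal Q_i}\mathcal G_s$ has mean tending to infinity. Add one independent point to each of these two sets, drawn from the normalised intensity. This changes the law of the process by $o(1)$ in total variation.

Say the added points lie in $\mathcal G_{s_1}$ and $\mathcal G_{s_2}$. Since $u\le N^{1/2}$, they exceed $u$ on $s_1+\mathcal V$ and $s_2+\mathcal V$ respectively, where
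$$\mathcal V=\{v\in\{0\}\times\mathbb Z^w:\delta(v)\le\tfrac16\log N\},\qquad|\mathcal V|\asymp(\log N)^{w/\alpha}\gg\sqrt{\Lambda\log N}.$$

The lag $h=s_2-s_1$ is far, up to sign, and independent of the original process. Before the addition, $S(h)=M_h+O_P(\sqrt\Lambda)$, and with probability tending to one $s_1+\mathcal V$ contains no exceedance. On that event the addition increases $S(h)$ by at least $|\mathcal V|$.

Hence $\max_{h\text{ far}}(S(h)-M_h)\ge|\mathcal V|/2$ with probability tending to one, for the enlarged process and therefore also for the original one. By (A.4), $|U_n^\circ|_\infty/\sqrt{\log N}\to\infty$ in probability. This proves (b). ∎

## References

Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields. *Ann. Probab.* 10.

Bücher, A., Choi, Y., Effertz, K., Volgushev, S. (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

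Buhl, S., Klüppelberg, C. (2018). Limit theory for the empirical extremogram of random fields. *Stochastic Process. Appl.* 128.

[BK] Buhl, S., Klüppelberg, C. (2019). Generalised least squares estimation of regularly varying space-time processes based on flexible observation schemes. *Extremes* 22. arXiv:1704.05656.

Chang, J., Chen, X., Wu, M. (2024). Central limit theorems for high dimensional dependent data. *Bernoulli* 30.

Chernozhukov, V., Chetverikov, D., Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.

Chernozhukov, V., Chetverikov, D., Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.

Cho, Y., Davis, R. A., Ghosh, S. (2016). Asymptotic properties of the empirical spatial extremogram. *Scand. J. Stat.* 43.

Davis, R. A., Mikosch, T. (2009). The extremogram: a correlogram for extreme events. *Bernoulli* 15.

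Dombry, C., Eyi-Minko, F. (2012). Strong mixing properties of max-infinitely divisible random fields. *Stochastic Process. Appl.* 122.

Drees, H. (2015). Bootstrapping empirical processes of cluster functionals with application to extremograms. arXiv:1511.00420.

Fang, X., Koike, Y. (2021). High-dimensional central limit theorems by Stein's method. *Ann. Appl. Probab.* 31.

Kabluchko, Z., Schlather, M., de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. *Ann. Probab.* 37.

Last, G., Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Leadbetter, M. R., Lindgren, G., Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer.

Mikosch, T., Zhao, Y. (2015). The integrated periodogram of a dependent extremal event sequence. *Stochastic Process. Appl.* 125.

Oesting, M., Rapp, A. (2023). Long memory of max-stable time series as phase transition: asymptotic behaviour of tail dependence estimators. arXiv:2305.10168.

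Röllin, A. (2013). Stein's method in high dimensions with applications. *Ann. Inst. Henri Poincaré Probab. Stat.* 49.

Saulis, L., Statulevičius, V. A. (1991). *Limit Theorems for Large Deviations*. Kluwer.

Scheffel, I., Oesting, M., Stupfler, G. (2026). Central limit theory for serial tail dependence estimators in heavy-tailed long memory linear time series. arXiv:2608.10944.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62.

Xiao, H., Wu, W. B. (2011). Asymptotic inference of autocovariances of stationary processes. arXiv:1105.3423.
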